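# Dirichlet, Hardy and Bergman spaces and the threshold of Wigner–Dyson statistics for random matrix models with rational weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the orthogonal and symplectic ensembles whose weight is a Cauchy factor times $\prod_k|\det(H-z_k)|^{-2}$, at the largest matrix size for which this weight is normalizable. The solution is given by the Gram matrix of the poles $z_k$ in the Dirichlet space for $\beta=1$ and in the Bergman space for $\beta=4$. The Hardy space plays this role for $\beta=2$. We then let the number of poles grow and prove a dichotomy on any interval at which they do not accumulate. If the poles are zeros of a nonzero function of the corresponding space, the correlation functions converge without rescaling. Otherwise the density diverges and Wigner–Dyson statistics hold at every point of the interval. The three criteria are different. We also find the exact large $N$ correlation functions and the level compressibility of the model with logarithmic confinement for $\beta=1$ (odd $N$) and $\beta=4$.

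## 1. Introduction

Bulk universality of invariant ensembles is known in all symmetry classes for regular, strongly confining potentials [1, 2], and the limiting processes have recently been characterized intrinsically [3, 4]. Less is known about where universality ends. Necessary and sufficient conditions are available for unitary ensembles with a determinate moment problem [5]. They rest on the Christoffel–Darboux kernel, which is special to $\beta=2$.

In this paper we find the exact threshold, for $\beta=1,2,4$, in a family of models which originates from the potential
$$V(x)=\sum_{k\ge1}\ln\left(1+x^2/\mu_k^2\right).\tag{1}$$
For $\mu_k=\cosh k\gamma$ this is the potential of Muttalib, Chen, Ismail and Nicopoulos [6], which grows like $\gamma^{-1}\ln^2|x|$. They solved its unitary ensemble with $q$-Hermite polynomials. The level density stays finite as $N\to\infty$, and the statistics are not those of Wigner and Dyson. The model became the standard example of weak confinement [7, 8] and a model of level statistics at the Anderson transition [9].

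Sedrakyan [10] treated the numbers $\mu_k$ as masses of bosonic flavors. He kept $M$ of them and observed that the unitary model simplifies at $N=M$, where its density is exactly a sum of $M$ Lorentzians. That observation is our starting point. We take arbitrary points $z_0,z_1,\dots$ of the upper half plane and the eigenvalue distribution
$$P_M(x)\propto\prod_{i<j}|x_i-x_j|^\beta\prod_{j=1}^N\Big[|x_j-z_0|^{-2}\prod_{k=1}^M|x_j-z_k|^{-2\kappa}\Big].\tag{2}$$
Here $\kappa=1$ for $\beta=1,2$, and $\kappa=2$ for $\beta=4$ accounts for Kramers degeneracy. The size is the largest one allowed: $N=2M+1$ for $\beta=1$ and $N=M+1$ for $\beta=2,4$.

To our knowledge, the orthogonal and symplectic versions of (1) have not been solved. Widom's reduction to $\beta=2$ [11] leaves a correction whose rank grows with the number of poles. Pfaffian formulas for inverse characteristic polynomials are known [12], but we need control when their number is comparable to $N$. In applications one inserts the unitary sinh kernel into Dyson's formulas [13, 14], and it was argued in [13] that this is correct up to terms exponentially small in $1/\gamma$.

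As a first step we solve (2) for all positions of the poles (Theorem 1). The three symmetry classes turn out to correspond to the Dirichlet, Hardy and Bergman spaces.

The main result is Theorem 2. Away from limit points of the poles, the density of (2) stays finite exactly when the poles form a zero sequence of the corresponding space. In every other case the local statistics are Wigner–Dyson. We assume no limiting distribution of the poles and no regularity of their positions. The same sequence of poles can lie on different sides of the threshold in different symmetry classes.

Finally, we solve the model (1) at $N=\infty$ for $\beta=1$ (through odd $N$) and $\beta=4$, whenever $\mu_{k+1}/\mu_k\to e^\gamma>1$ (Theorem 3). Its level compressibility has a term of order $\gamma^2$, which is absent in [13].

The proof of Theorem 2 uses the extremal functions of Hedenmalm [15, 16] and of Richter and Sundberg [17]. The use of normal families to prove universality is due to Lubinsky [18].

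Section 2 contains the solution at finite $N$, Section 3 the dichotomy, and Section 4 the model with logarithmic confinement. Two appendices contain the estimates for extremal functions and the large $N$ limit of (1).

## 2. The correlation functions

The substitution $e^{i\theta}=(x-z_0)/(x-\bar z_0)$, $a_k=(z_k-z_0)/(z_k-\bar z_0)$ turns (2) into
$$P_M(\theta)\propto\prod_{i<j}|e^{i\theta_i}-e^{i\theta_j}|^\beta\prod_j|E(e^{i\theta_j})|^{-2\kappa},\qquad E(z)=\prod_{k=1}^M(1-\bar a_kz),\tag{3}$$
with $-\pi<\theta_j<\pi$ and $|a_k|<1$. Repetitions among the $a_k$ are allowed. We write $R_n$ for the $n$-point correlation function.

We first recall the Pfaffian formulas [19, 20]. Put $\epsilon=1$ for $\beta=1$ and $\epsilon=0$ for $\beta=4$.

For $\beta=4$, suppose the density on an interval is proportional to $\det[\Phi_j(x_i),\Phi_j'(x_i)]$. Let $\mathcal W$ be the span of the $2N$ functions $\Phi_j$.

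For $\beta=1$ and odd $N$, suppose the density of ordered points is proportional to $\det[\varphi_j(x_i)]$. Let $\mathcal W$ be the $(N+1)$-dimensional space of all primitives of linear combinations of the $\varphi_j$.

In both cases define
$$\Omega(\Phi,\Psi)=\frac\kappa2\int(\Phi'\Psi-\Phi\Psi')+\frac\epsilon2(\Phi_+\Psi_--\Phi_-\Psi_+),$$
where $\pm$ denote values at the right and left endpoints. In any basis $\Phi_j$ of $\mathcal W$, put $\Omega_{jk}=\Omega(\Phi_j,\Phi_k)$ and
$$\mathcal J(x,y)=\sum_{j,k}\Phi_j(x)(\Omega^{-1})_{kj}\Phi_k(y).$$
Then the normalization integral is a constant multiple of $\operatorname{Pf}\Omega$, and
$$R_n=\operatorname{Pf}[K(x_i,x_j)]_{i,j=1}^n,\qquad K=\begin{pmatrix}\partial_x\partial_y\mathcal J&\partial_x\mathcal J\\ \partial_y\mathcal J&\mathcal J-\frac\epsilon2\operatorname{sgn}(x-y)\end{pmatrix}.\tag{4}$$
For $\beta=4$ this is Corollary 1.3 of [21]. For $\beta=1$ it is Theorem 1.1 of [21], applied after adjoining a point $*$ of unit mass. The additional function is the indicator of $*$, and the antisymmetric kernel $\frac12\operatorname{sgn}(x-y)$ is extended by the value $1$ at $(x,*)$.

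### 2.1 Color–flavor transformation

Let $\mathcal H_\beta$ be the space of analytic functions $f=\sum_{n\ge0} f_nz^n$ in the unit disc with
$$\|f\|^2=\sum_n\frac{|f_n|^2}{c_n}<\infty,\qquad c_n=\frac1{n+1},\ \ 1,\ \ 2n+1\quad\text{for }\beta=1,\ 2,\ 4.$$
These are the Dirichlet space, the Hardy space $H^2$ and the Bergman space. In the last case $\|f\|$ is the usual Bergman norm of $f(z^2)$. The reproducing kernel is $k_w(z)=\sum c_n(z\bar w)^n$, so that
$$|f(z)|\le\|f\|/(1-|z|).\tag{5}$$

Let $B=\prod_{k\le M}(z-a_k)/(1-\bar a_kz)$. Put $b=B$ for $\beta=1$ and $b=zB$ for $\beta=2,4$. Let $I=I_M$ be the subspace of $\mathcal H_\beta$ vanishing at the zeros of $b$, with multiplicities. Set
$$\mathcal K_b=H^2\ominus bH^2=\{p/E:\ \deg p<\deg b\},\qquad\Lambda h=\sum c_nh_nz^n.$$
For $h\in\mathcal K_b$, the functionals $f\mapsto\langle f,\Lambda h\rangle=\sum f_n\bar h_n$ are exactly the combinations of the values and derivatives which define $I$. Hence
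$$I^\perp=\Lambda\mathcal K_b.$$

Put $\lambda_n=n+1$ for $\beta=1$ and $\lambda_n=n+\frac12$ for $\beta=4$. To $f\in\mathcal H_\beta$ associate
$$F(\theta)=(\mathcal Uf)(\theta)=\sum_n\frac{f_n}{\sqrt{c_n\lambda_n}}\,e^{i\lambda_n\theta}.$$
With $z=e^{i\theta}$ and $f=\Lambda h$, this means
$$F=zf,\quad F'=izh\quad(\beta=1);\qquad F=\sqrt2\,e^{i\theta/2}h,\quad F'=\tfrac{i}{\sqrt2}e^{i\theta/2}f\quad(\beta=4).\tag{6}$$
For an orthonormal basis $e_j$ of $I^\perp$, put $F_j=\mathcal Ue_j$ and
$$\Gamma(\theta,\theta')=\sum_jF_j(\theta)\overline{F_j(\theta')}.\tag{7}$$
If the zeros $\alpha_k$ of $b$ are distinct, then
$$\Gamma(\theta,\theta')=\sum_{k,l}(\mathcal Uk_{\alpha_k})(\theta)\,(\mathcal G^{-1})_{kl}\,\overline{(\mathcal Uk_{\alpha_l})(\theta')},\qquad \mathcal G_{kl}=k_{\alpha_l}(\alpha_k).$$
So the matrix to be inverted is a positive Gram matrix in flavor space.

**Theorem 1.** *For $\beta=1,4$, the correlation functions of (3) are given by (4) with*
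$$\mathcal J(\theta,\theta')=\frac1{\kappa\pi}\operatorname{Im}\Gamma(\theta,\theta')+\epsilon\,\frac{\theta-\theta'}{2\pi}.\tag{8}$$

*Proof.* For $\beta=1$ the functions $\varphi_j$ are $e^{il\theta}/|E|^2$ with integers $|l|\le M$. Since $p/E=p\bar E/|E|^2$, their span contains $1$, $z\mathcal K_b$ and $\overline{z\mathcal K_b}$. By dimension it is the direct sum of these spaces. By (6), the functions $\theta,1,F_j,\bar F_j$ form a basis of $\mathcal W$.

For $\beta=4$ the space $\mathcal W$ is spanned by $e^{il\theta}/|E|^2$ with half-integers $|l|\le M+\frac12$. In the same way it is the direct sum of $e^{i\theta/2}\mathcal K_b$ and its conjugate, so $F_j,\bar F_j$ form a basis.

The $F_j$ contain only positive frequencies. Parseval's identity gives
$$\Omega(F_j,F_k)=0,\qquad\Omega(F_j,\bar F_k)=2\pi i\kappa\,\delta_{jk}.$$
For $\beta=1$ the $F_j$ are periodic with mean zero. Hence $\Omega(F_j,1)=\Omega(F_j,\theta)=0$, while $\Omega(\theta,1)=2\pi$.

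Thus $\Omega$ consists of $2\times2$ blocks. A block with $\Omega(\Phi,\Psi)=m$ contributes $[\Phi(\theta)\Psi(\theta')-\Psi(\theta)\Phi(\theta')]/m$ to $\mathcal J$, and (8) follows. ∎

## 3. The limit of large $N$

Call $(a_k)$ a *zero sequence* of $\mathcal H_\beta$ if some nonzero $f\in\mathcal H_\beta$ vanishes at all the $a_k$, with at least their multiplicities.

**Theorem 2.** *Let $\beta\in\{1,2,4\}$. Let $(a_k)$ be any sequence in the unit disc, and let $J$ be an open arc of the circle containing none of its limit points. Consider the ensembles (3) as $M\to\infty$.*

*(i) If $(a_k)$ is a zero sequence of $\mathcal H_\beta$, every $R_n$ converges to a finite limit, locally uniformly on $J^n$.*

*(ii) Otherwise, for every $\theta_0\in J$ the density $\rho=R_1(\theta_0)$ tends to infinity, and*
$$\rho^{-n}R_n(\theta_0+u_1/\rho,\dots,\theta_0+u_n/\rho)$$
*converges locally uniformly to the bulk correlation function of Dyson's ensemble with the same $\beta$.*

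The case $\beta=2$ is elementary. The correlation kernel is the projection onto $\mathcal K_b$. With $b(e^{i\theta})=e^{i\varphi(\theta)}$ it is gauge equivalent to
$$\frac{\sin\frac12(\varphi(\theta)-\varphi(\theta'))}{2\pi\sin\frac12(\theta-\theta')},\qquad\varphi'(\theta)=1+\sum_{k\le M}\frac{1-|a_k|^2}{|e^{i\theta}-a_k|^2}.$$
The diagonal is the sum of Lorentzians of [10]. Locally on $J$ we have $|\varphi''|\le C\varphi'$, and $\varphi'$ converges or diverges together with the Blaschke sum $\sum(1-|a_k|)$. Both assertions follow.

For $\beta=1,4$ the argument has to be different. It must cover every Dirichlet zero sequence, and these are still not fully understood [22].

### 3.1 The extremal function

Rotate $\theta_0$ to $0$. We write $\theta=\xi+i\eta$ and regard functions of $z=e^{i\theta}$ as functions of $\theta$. Fix $0<r<1$ so that no $b$ has a zero or a pole in $|\theta|<r$. Constants $c,C>0$ do not depend on $M$.

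The subspace $zI$ has codimension one in $I$. Let $G=G_M$ be a unit vector of $I\ominus zI$, and put
$$z_*=e^{-r/4},\qquad L=2+\big|\ln|G(z_*)|\big|.$$
The next two lemmas are proved in Appendix A.

**Lemma 1.** *(a) For $f\in I$, the quotient $f/G$ is analytic in the disc and $|f(z)/G(z)|\le\|f\|/(1-|z|)$.*

*(b) For every unit vector $f\in I^\perp$, the function $\mathcal Uf$ is analytic and bounded by $e^{CL}$ in $|\theta|<r/16$.*

**Lemma 2.** *Suppose $G_M(z_*)\to0$. There is $0<\delta<r/100$ such that, for large $M$, one can find $\tau\in[cL,CL]$ and $\Theta\in I$ with the following properties.*

*(a) $\|\Theta\|\le L^C$, and $|G|\le L^C|\Theta|$ in the disc.*

*(b) $\ln\Theta$ is analytic on the square $|\xi|,|\eta|\le4\delta$. It vanishes at $\theta=0$, is purely imaginary for real $\theta$, and satisfies*
$$|\partial_\theta\ln\Theta-i\tau|\le C\tau|\theta|\le\tau/2.$$

*(c) $|G(z)|\le e^{-cL}$ for $|z|\le e^{-\delta/2}$.*

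By (b), $\Theta(u/\tau)\to e^{iu}$ locally uniformly. On the upper half of the square, $|\Theta|\le e^{-\tau\eta/2}$ and $|\partial_\theta\Theta|\le2\tau$.

### 3.2 Proof of Theorem 2

**Part (i).** Some nonzero $f$ belongs to all the $I_M$. After dividing by a power of $z-z_*$, we may assume $f(z_*)\ne0$. Lemma 1(a) and (5) then show that $L$ is bounded.

By Lemma 1(b), $\Gamma(\theta,\theta)$ is bounded uniformly in $M$ in a complex neighborhood of each point of $J$. The Cauchy–Schwarz inequality bounds $\Gamma(\theta,\theta')$ near $J\times J$. In the upper half plane $\Gamma$ converges, because the spaces $I_M^\perp$ increase. By Vitali's theorem, $\Gamma$ and its derivatives converge near $J\times J$. Now apply Theorem 1.

**Part (ii).** Every weak limit of $G_M$ vanishes on $(a_k)$ and is therefore zero. So $G_M(z_*)\to0$, Lemma 2 applies, and $\tau\to\infty$. We show that near $\theta=0$ the space $I$ carries asymptotically the frequencies above $\tau$, and $I^\perp$ those below.

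*Step 1: decay of functions in $I$.* Let $f\in I$, $\|f\|\le1$, and $F=\mathcal Uf$. Lemmas 1(a) and 2(a) give $|f|\le L^C|\Theta|/\eta$ on the upper half of the square. By (6),
$$|F'/\Theta|\le L^C\qquad\text{for }|\xi|\le2\delta,\ \ 1/\tau\le\eta\le2\delta.$$
For $\beta=1$ we used Cauchy's estimate on discs of radius $1/(2\tau)$, on which $|\Theta|$ varies by a bounded factor.

On the bottom side of this rectangle, $|\Theta|\ge c$ and $|F'|^2\le\sum\lambda_ne^{-2\lambda_n/\tau}\le C\tau^2$. The other three sides have harmonic measure at most $C\eta$ as seen from
$$\Pi=\{|\xi|\le\delta,\ 1/\tau\le\eta\le\delta\}.$$
The two-constants theorem gives, for large $M$,
$$|F'|\le C\tau L^{C\eta}|\Theta|\le C\tau e^{-\tau\eta/4}\quad\text{on }\Pi.\tag{9}$$

By Lemmas 1(a) and 2(c), $|f|\le Ce^{-cL}$ for $|z|\le e^{-\delta/2}$. Estimating the Taylor coefficients of $f$, we get $|F|\le Ce^{-cL}$ on the line $\eta=\delta$. Together with (9), this gives
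$$|F|\le C(e^{-\tau\eta/4}+e^{-cL})\quad\text{on }\Pi.\tag{10}$$

*Step 2: the scaling limit of $I$.* Put $(\mathcal Tf)(u)=\tau^{-1}F'(u/\tau)$ for $\operatorname{Im}u>0$, $|\operatorname{Re}u|<\pi\tau$, and zero elsewhere. By Parseval's identity, $\mathcal T$ is an isometry of $\mathcal H_\beta$ into $L^2(\mathbb C_+,d^2u/\pi)$. Let $\mathcal X$ be the closed subspace of functions
$$\varphi(u)=\int_1^\infty\alpha(t)e^{itu}dt,\qquad\|\varphi\|^2=\int_1^\infty|\alpha(t)|^2\frac{dt}t<\infty.$$

First, every weak limit $\varphi$ of a bounded sequence from the spaces $\mathcal TI_M$ lies in $\mathcal X$. Indeed, $\varphi$ is analytic and the convergence is pointwise. The first inequality in (9) gives $|\varphi(u)|\le Ce^{-\operatorname{Im}u}$ for $\operatorname{Im}u\ge1$, and the Paley–Wiener theorem applies.

Second, every $\varphi\in\mathcal X$ is a norm limit of elements of $\mathcal TI_M$. It suffices to take $\alpha\in C_c^\infty(1,\infty)$. Define
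$$g(u)=\int\frac{\alpha(t)}{(it)^\epsilon}\,e^{i(t-1)u}dt.$$
Both $g$ and $g'$ decay faster than any power in the closed upper half plane. Take
$$f=\Theta\,g\big(i\tau(1-z)\big)\quad(\beta=1),\qquad f=-i\sqrt2\,\tau\,\Theta\,g\big(i\tau(1-z)\big)\quad(\beta=4).$$
Then $f\in I$, and $\mathcal Tf\to\varphi$ pointwise by (6). When $u/\tau$ lies in the square of Lemma 2, $|\mathcal Tf(u)|\le C(1+|u|)^{-2}$. Outside the square $|1-z|\ge c$, so the factor $g(i\tau(1-z))$ and its derivative are $O(\tau^{-m})$ for every $m$. Since $\|\Theta\|\le L^C$, this region contributes $o(1)$ to the norm. Hence $\mathcal Tf\to\varphi$ in $L^2$.

Let $\mathsf P_M$ be the projection onto $\mathcal TI_M$. The second fact gives $\mathsf P_M\varphi\to\varphi$ for $\varphi\in\mathcal X$. The first gives $\|\mathsf P_M\varphi\|^2=\langle\mathsf P_M\varphi,\varphi\rangle\to0$ for $\varphi\perp\mathcal X$. So $\mathsf P_M$ converges strongly to the projection onto $\mathcal X$.

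*Step 3: the kernel above the real axis.* Define $\Gamma^I$ by (7) with an orthonormal basis of $I$. Then
$$\Gamma=\Gamma^0-\Gamma^I,\qquad\Gamma^0(\theta,\theta')=\sum_n\lambda_n^{-1}e^{i\lambda_n(\theta-\bar\theta')}.$$
By the mean value property, evaluation at a point is the scalar product with a fixed element of $L^2$. So Step 2 implies convergence of the reproducing kernels:
$$\tau^{-2}(\partial_\theta\partial_{\bar\theta'}\Gamma^I)(u/\tau,v/\tau)\to\int_1^\infty te^{it(u-\bar v)}dt.$$
Take $\operatorname{Im}u,\operatorname{Im}v\ge1$ and integrate in $v$ vertically up to height $\delta\tau$. By Cauchy–Schwarz, (9) gives an integrable majorant and (10) makes the boundary term vanish in the limit. Thus $\tau^{-1}\partial_\theta\Gamma^I\to i\int_1^\infty e^{it(u-\bar v)}dt$. The corresponding limit for $\Gamma^0$ is the integral over $(0,\infty)$. Therefore
$$\tau^{-1}(\partial_\theta\Gamma)(u/\tau,v/\tau)\to i\int_0^1e^{it(u-\bar v)}dt.\tag{11}$$

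*Step 4: passage to the real axis.* By (9) and (10), $|\partial_\theta\Gamma|\le C\tau$ on $\Pi\times\Pi$. By Lemma 1(b), $\partial_\theta\Gamma$ is analytic in $(\theta,\bar\theta')$ and bounded by $e^{C\tau}$ when both points lie in the square $|\xi|,|\eta|\le\delta$.

Consider the rectangle $|\xi|\le\delta$, $-\delta\le\eta\le1/\tau$. Seen from $u/\tau$, its three sides other than the top have harmonic measure at most $C(1+|u|)/\tau$. Apply the two-constants theorem there, first in $\theta$ and then in $\theta'$. It shows that the left side of (11) is locally bounded on $\mathbb C^2$, uniformly in $M$. By Vitali's theorem, (11) holds locally uniformly on $\mathbb C^2$, with all derivatives.

For real $u,v$, formula (8) and the identity $\mathcal J(\theta,\theta)=0$ now give
$$\mathcal J(u/\tau,v/\tau)\to\frac1{\kappa\pi}\int_0^{u-v}\frac{\sin t}t\,dt,$$
together with all derivatives. In particular $\rho\sim\tau/(\kappa\pi)\to\infty$. Inserted in (4), this limit is Dyson's kernel [19], that is, the limit for the circular ensemble $a_k\equiv0$. ∎

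The proof also gives the rate of divergence for $\beta=1,4$. In case (ii), $\rho$ is comparable to $\ln(1/d_M)$, where $d_M=\max\{|f(z_*)|:f\in I_M,\ \|f\|\le1\}$.

### 3.3 Dependence on the symmetry class

Since $\mathcal H_1\subset\mathcal H_2\subset\mathcal H_4$, alternative (ii) for $\beta=4$ implies it for $\beta=2$, which implies it for $\beta=1$.

**Corollary.** *Neither implication can be reversed.*

*Proof.* We use constructions of the kind found in [23, 24]. Let $J$ be the open right semicircle. Let $(a_k)$ list the solutions of $a^{3^j}=1/\ell_j$, $j\ge1$, with $\operatorname{Re}a\le0$.

First take $\ell_j=\ell=5/4$. Each $j$ contributes at least a fixed constant to $\sum(1-|a_k|)$, so (ii) holds for $\beta=2$. The function $f=\prod_j(1-\ell z^{3^j})$ vanishes on the sequence. In $\mathcal H_4$ it satisfies
$$\|f\|^2\le1+\sum_j3^{-j}\ell^2(1+\ell^2)^{j-1}<\infty.$$
So (i) holds for $\beta=4$.

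Next take $\ell_j=1+j^{-2}$. The Blaschke sum converges, so (i) holds for $\beta=2$. Carleson's formula [25] implies that any $f\in\mathcal H_1$ vanishing on the sequence satisfies
$$\int|f(e^{i\theta})|^2\sum_k\frac{1-|a_k|^2}{|e^{i\theta}-a_k|^2}\,\frac{d\theta}{2\pi}\le\|f\|^2.$$
At each point of the left semicircle, level $j$ contributes at least $c3^j/j^2$ to the sum. Hence $f$ vanishes almost everywhere on that arc, and $f=0$. So (ii) holds for $\beta=1$. ∎

For imaginary poles $z_k=i\mu_k$ with $\mu_k\to\infty$, the three criteria coincide: alternative (i) holds exactly when $\sum1/\mu_k<\infty$. Indeed, the $a_k$ then tend to $1$ along a radius. If they satisfy the Blaschke condition, their Blaschke product times $(1-z)^2$ has a bounded derivative. Conversely, the zeros of a Bergman function on a radius satisfy the Blaschke condition [26].

## 4. Correlation functions and level compressibility for logarithmic confinement

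We return to the fixed potential (1). Assume $0<\mu_1<\mu_2<\dots$ and $\mu_{k+1}/\mu_k\to e^\gamma$ with $0<\gamma<\infty$. The eigenvalue density is proportional to
$$\prod_{i<j}|x_i-x_j|^\beta\prod_je^{-\kappa V(x_j)}.\tag{12}$$

Put $s_k=\ln\mu_k$. Let $m_k$ be Lebesgue measure on $[s_k,s_{k+1}]$ for $\beta=1$, and the unit mass at $s_k$ for $\beta=4$. Define real functions $\phi_k,\psi_k$ and a matrix $A$ by
$$\phi_k(x)+i\psi_k(x)=\int\frac{dm_k(s)}{1-ixe^{-s}},\qquad A_{kl}=\iint\frac{dm_k(s)\,dm_l(t)}{4\cosh^2\frac{s-t}2}.\tag{13}$$
The function $\phi_k$ is even and $\psi_k$ is odd. The matrix $A$ is the half-plane counterpart of the Gram matrix of Section 2. Finally, let
$$\omega=2\pi/\gamma,\qquad p_n=p+n\omega,\qquad\nu=-1\ \ (\beta=1),\qquad\nu=1\ \ (\beta=4).$$

**Theorem 3.** *Let $\beta=4$, or let $\beta=1$ with $N$ odd.*

*(a) The matrix $A$ is invertible on $\ell^2$, and the entries of $A^{-1}$ decay exponentially away from the diagonal. As $N\to\infty$, the correlation functions of (12) converge locally uniformly, without rescaling, to (4) with*
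$$\mathcal J(x,y)=\frac1{\kappa\pi}\sum_{k,l}(A^{-1})_{kl}\,[\psi_k(x)\phi_l(y)-\phi_k(x)\psi_l(y)].\tag{14}$$

*(b) Rescale this limit by $x\mapsto x/\mu_n$ and let $n\to\infty$. The correlation functions converge locally uniformly away from $0$ to a limit depending only on $\beta$ and $\gamma$. It is given by (13) and (14) with $\mu_k=e^{k\gamma}$, $k\in\mathbb Z$. In that case*
$$(A^{-1})_{kl}=\frac1\omega\int_0^\omega\frac{e^{ip\gamma(k-l)}}{\hat A(p)}dp,\qquad\hat A(p)=\frac\pi\gamma\Big(2\sin\frac{p\gamma}2\Big)^{2\epsilon}\sum_{n\in\mathbb Z}\frac{p_n^\nu}{\sinh\pi p_n}.\tag{15}$$

*(c) In the limit (b), the ratio of the variance to the mean of the number of levels in $[1,e^t]$ tends, as $t\to\infty$, to*
$$\chi_\beta=\frac1{\kappa\omega}\int_0^\omega\big(1-T(p)\big)dp,\qquad T(p)=\frac{\displaystyle\sum_n\frac{p_n^\nu}{\sinh^2(\pi p_n/2)}\ \sum_n\frac{p_n^\nu}{\cosh^2(\pi p_n/2)}}{\displaystyle4\Big(\sum_n\frac{p_n^\nu}{\sinh\pi p_n}\Big)^2}.\tag{16}$$
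*As $\gamma\to0$,*
$$\chi_1=\frac\gamma{\pi^2+\gamma}+O(\gamma^4),\qquad\chi_4=\frac\gamma{2(\pi^2-\gamma)}+O(\gamma^4).\tag{17}$$

Parts (a) and (b) are proved in Appendix B.

*Proof of (c).* We use the variable $s=\ln x$ on the positive half line, and a dot denotes $d/ds$. An elementary rational integral gives
$$\int\phi_l\dot\psi_k\,ds=-\int\psi_k\dot\phi_l\,ds=\frac\pi2A_{kl}.\tag{18}$$
Put $S(s,t)=\partial_s\mathcal J$. The density $S(s,s)$ has period $\gamma$, and by (18) its integral over a period is $1/\kappa$. By (4), the cluster function $Y=R_1R_1-R_2$ is
$$Y(s,t)=S(s,t)S(t,s)+\partial_tS(s,t)\Big[\mathcal J-\frac\epsilon2\operatorname{sgn}(s-t)\Big].$$
It decays exponentially in $|s-t|$. Hence $\chi_\beta=1-\kappa\int_0^\gamma ds\int Y\,dt$.

Integrate the second term of $Y$ by parts in $t$. As $t\to+\infty$, $S(s,t)$ tends to zero. As $t\to-\infty$, $\mathcal J$ tends to a periodic function $j(s)$. The boundary term is thus $-j'(j-\epsilon/2)$, whose integral over a period vanishes. We obtain
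$$\chi_\beta=1+\epsilon-2\kappa\int_0^\gamma ds\int S(s,t)S(t,s)\,dt.$$

Introduce the Toeplitz matrices $X_{kl}=\int\psi_k\dot\psi_l\,ds$ and $Z_{kl}=\int\phi_k\dot\phi_l\,ds$. By (14) and (18), the double integral equals
$$\frac1{\kappa^2\pi^2}\Big[\frac{\pi^2}2-2\,(A^{-1}ZA^{-1}X)_{00}\Big].$$
The Fourier transforms of $\psi_0$ and $-\dot\phi_0$ are
$$\frac{\pi\,\hat m_0(p)}{2\cosh(\pi p/2)}\qquad\text{and}\qquad\frac{\pi p\,\hat m_0(p)}{2\sinh(\pi p/2)}.$$
Poisson summation gives the symbols
$$\hat X=\frac{i\pi^2}{4\gamma}\sum_n\frac{p_n|\hat m_0(p_n)|^2}{\cosh^2(\pi p_n/2)},\qquad\hat Z=\frac{i\pi^2}{4\gamma}\sum_n\frac{p_n|\hat m_0(p_n)|^2}{\sinh^2(\pi p_n/2)}\qquad(0<p<\omega).$$
The entries of $Z$ do not decay on one side, but their first differences decay exponentially, and $\hat Z$ is defined through these. The matrix $X$ is antisymmetric and decays exponentially, so its row sums vanish. Summation by parts then shows that $ZX$ has the symbol $\hat Z\hat X$.

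Since $p_n|\hat m_0(p_n)|^2=(2\sin\frac{p\gamma}2)^{2\epsilon}p_n^\nu$, we have $-\hat Z\hat X/\hat A^2=\pi^2T/4$. With $1+\epsilon=2/\kappa$, this gives (16).

Now let $\omega\to\infty$ and put $k=p-\omega/2$. For $|k|\ge\omega/4$ one term dominates each sum, and $T=1+O(e^{-c\omega})$. For $|k|\le\omega/4$ the terms $n=0,-1$ give
$$T=\tanh^2\big(\pi k-\nu\operatorname{artanh}(2k/\omega)\big)+O(e^{-c\omega}).$$
The argument of $\tanh$ is $(\pi-2\nu/\omega)k+O(|k|^3/\omega^3)$. Hence $\kappa\chi_\beta=2/(\pi\omega-2\nu)+O(\omega^{-4})$, which is (17). ∎

The sinh-kernel approximation makes $\chi_\beta$ proportional to $\gamma$ up to exponentially small terms [13, Eq. (24)]. By (17), the linear law holds only to first order, and the next term has opposite signs for $\beta=1$ and $\beta=4$.

## Conclusions

At maximal size, the rational ensembles (2) are governed by the Dirichlet, Hardy and Bergman spaces. Away from limit points of the poles, the zero sequences of these spaces decide whether the density stays finite or diverges with Wigner–Dyson statistics. This threshold depends on the symmetry class.

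The same flavor-space representation solves the model with logarithmic confinement for $\beta=1,4$. We have not treated even $N$ in the orthogonal class, or points of the spectrum at which the poles accumulate.

## Appendix A. Estimates for the extremal function

Let $Q_j=\{|\theta|<2^{-j}r\}$, with upper half $Q_j^+$ and real diameter $\Sigma_j$. Since $G\perp zI$, we have $G=\Lambda h$ for a rational $h\in\mathcal K_{zb}$. Explicitly, $\Lambda h=z^{-1}\int_0^zh$ for $\beta=1$ and $\Lambda h=h+2z\,dh/dz$ for $\beta=4$. So $G$ is analytic near the closed disc and in $Q_0$.

### A.1 Division and a lower bound on the circle

We prove Lemma 1(a), that $G$ has no zeros on the circle, and that
$$|G|^2\ge c/L\quad\text{on }\Sigma_2.\tag{19}$$
Lemma 1(a) with $f=b$ shows that $G$ and $b$ have the same zeros in the disc.

*The case $\beta=4$.* We use Hedenmalm's theorem [15]. Let $A^2$ be the Bergman space with its usual norm, $B_0$ a finite Blaschke product, and $G_0$ a unit vector of $B_0A^2\ominus zB_0A^2$. Then $|G_0|\ge1$ on the circle, and $\|f/G_0\|\le\|f\|$ for all $f\in B_0A^2$.

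Take $B_0=b(z^2)$ and $G_0=G(z^2)$. The orthogonality condition holds for odd functions by parity, and for even functions because $G\perp zI$. Together with (5), this gives all three claims.

*The case $\beta=1$.* The division property and the bound $|G|\le1$ are known [17]. We include the short proofs.

For $f\in I$ write $f=\alpha_0G+zf^{(1)}$ with $f^{(1)}\in I$. Multiplication by $z$ does not decrease the norm, so $\|f\|^2\ge|\alpha_0|^2+\|f^{(1)}\|^2$. Iteration gives $f/G=\sum\alpha_nz^n$ with $\sum|\alpha_n|^2\le\|f\|^2$. This proves Lemma 1(a).

Let $U=|G|^2$ on the circle, and let $\mathsf D$ be the Fourier multiplier $|n|$:
$$\mathsf Dv(\xi)=\frac1{4\pi}\int_0^\pi\frac{2v(\xi)-v(\xi+t)-v(\xi-t)}{\sin^2(t/2)}\,dt.\tag{20}$$
The relations $\langle z^nG,G\rangle=\delta_{n0}$ for $n\ge0$ say that $G\,\overline{d(zG)/dz}$ has mean $1$ and no negative frequencies. Its imaginary part is $\frac12\partial_\xi U$. Its real part is therefore $1-\frac12\mathsf DU$. With $\partial_{\mathbf n}$ the outward normal derivative, this reads
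$$2U+\partial_{\mathbf n}|G|^2+\mathsf DU=2.\tag{21}$$
At a maximum of $U$ the last two terms on the left are nonnegative, so $U\le1$. At a zero of $U$ the left side would be nonpositive, so $U>0$.

Consequently $\ln|G/b|$ is the Poisson integral of $\frac12\ln U\le0$. Evaluation at $z_*$ gives
$$\int|\ln U|\,d\xi\le CL,\qquad\sum_{k\le M}(1-|a_k|)\le C\ln\frac1{|b(z_*)|}\le CL.$$
In particular $|b'|\le CL$ on $\Sigma_1$. We also have $\partial_{\mathbf n}|G|^2=U(2|b'|+\mathsf D\ln U)$. The inequality $e^s\ge1+s$ in (20) gives $\mathsf DU\le U\,\mathsf D\ln U$. So (21) implies
$$1\le U\,(1+|b'|+\mathsf D\ln U).\tag{22}$$

Let $\zeta(\xi)=(r^2/4-\xi^2)^2$. Let $\xi_0$ minimize $U/\zeta$ on $\Sigma_1$, and put $d=r/2-|\xi_0|$. We estimate $\mathsf D\ln U(\xi_0)$ from (20).

For $t\le d/2$, the numerator for $\ln U$ is at most the numerator for $\ln\zeta$, hence at most $Ct^2/d^2$. For $t>d/2$, we use $\ln U(\xi_0)\le0$ and the bound on $\int|\ln U|$. This gives $\mathsf D\ln U(\xi_0)\le CL/d^2$.

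By (22), $U(\xi_0)\ge cd^2/L\ge c\,\zeta(\xi_0)/L$. Thus $U\ge c\zeta/L$ on $\Sigma_1$, which proves (19).

### A.2 A lower bound inside the disc

The function $\ln|G|$ is harmonic in $Q_0^+$, and by (5) it is at most $\ln(C/\eta)$. Let $\theta'=\xi'+i\eta'$ lie on the semicircle bounding $Q_2^+$. The function $\ln(2C/\eta')-\ln|G|$ is positive in $Q_0\cap\{\eta>\eta'/2\}$.

This domain contains the disc of radius $r/4$ centered at $\xi'+i(\eta'/2+r/4)$. Apply Harnack's inequality between the point $ir/4$ and the center, and then within this disc. We get
$$\ln|G(\theta')|\ge-\frac C{\eta'}\Big(L+\ln\frac1{\eta'}\Big).$$

Seen from $\theta\in Q_3^+$, the harmonic measure of $Q_2^+$ has density at most $C\eta\eta'$ on the semicircle. Together with (19), this gives
$$|G|\ge L^{-C}e^{-CL\eta}\quad\text{in }Q_3^+.\tag{23}$$

### A.3 Analytic continuation

Let $h\in\mathcal K_{zb}$ with $\|\Lambda h\|^2=\sum c_n|h_n|^2\le1$. Then $|h(z)|\le(1-|z|)^{-2}$ in the disc.

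For $n\ge1$ we have $z^nG\in zbH^2$. Hence the function $g=G\bar h$ on the circle has no negative frequencies. Since $c_{m+n}\le(2n+1)c_m$, its coefficients satisfy
$$|g_n|=\Big|\sum_mG_{m+n}\bar h_m\Big|\le\sqrt{2n+1}.$$
So $|g(z)|\le(1-|z|)^{-2}$ as well.

The identity $\overline{h(1/\bar z)}=g(z)/G(z)$ and (23) give $|h|\le L^Ce^{CL|\eta|}\eta^{-2}$ on both halves of $Q_3$. Average the subharmonic function $\ln|h|$ over discs of radius $c/L$. Since $\ln|\eta|$ is integrable,
$$|h|\le L^Ce^{CL|\eta|}\quad\text{in }Q_4.\tag{24}$$

As $\mathcal K_b\subset\mathcal K_{zb}$, Lemma 1(b) follows from (6). For $\beta=1$ we integrate $F'$ from the point $ir/32$, where $F$ is bounded by (5).

### A.4 Proof of Lemma 2

Apply (24) to $G=\Lambda h$. It gives $|G|\le L^Ce^{CL|\eta|}$ in $Q_5$. For $\beta=4$ this is Cauchy's estimate. For $\beta=1$ we integrate from the real axis, where $|G|\le1$.

Combining this with (5), (19) and (23), we find
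$$-CL\le\ln|G|\le C\ln L\ \ \text{in }Q_6^+,\qquad\big|\ln|G|\big|\le C\ln L\ \ \text{on }\Sigma_6.$$
By Cauchy's estimate, the first two derivatives of $\ln|G|$ along $\Sigma_6$ are bounded by $L^C$.

Fix a smooth cutoff $\zeta_0$ supported in $\Sigma_6$ and equal to $1$ on $\Sigma_7$. Let $O$ be the outer function with $\ln|O|=\zeta_0\ln|G|$ on the circle. The functions $O$, $1/O$ and their first derivatives are bounded by $L^C$ in the disc. Put
$$\Theta=G/O,$$
with the phase chosen so that $\Theta=1$ at $\theta=0$. Then $\Theta\in I$, and (a) holds.

By hypothesis, $\ln|G(z_*)|=2-L\to-\infty$. Harnack's inequality gives $|G|\le e^{-cL}$ on a fixed disc around $z_*$. The two-constants theorem and (5) extend this bound to any fixed compact subset of the unit disc, with a smaller $c$ and for large $M$. This gives (c) for any fixed $\delta$.

The function $\sigma=-\ln|\Theta|$ is harmonic in $Q_7^+$ and vanishes on $\Sigma_7$. It satisfies $-C\ln L\le\sigma\le CL$. By reflection, $\ln\Theta$ is analytic in $Q_7$, and its first two derivatives are bounded by $CL$ in $Q_8$. Its derivative at $0$ is $i\tau$, where $\tau=\partial_\eta\sigma(0)\le CL$.

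It remains to bound $\tau$ from below. Let $\varpi$ be the harmonic measure of the semicircle in $Q_7^+$. The function $\sigma+C\varpi\ln L$ is nonnegative and vanishes on $\Sigma_7$. At $\theta_1=i2^{-8}r$ it is at least $cL$, by the bound for $G$ on compact sets. Harnack's inequality in the disc centered at $\theta_1$ and touching $0$ gives $\tau\ge cL-C\ln L$.

So $\tau$ is comparable to $L$ for large $M$, and (b) holds for a sufficiently small fixed $\delta$. ∎

## Appendix B. The large $N$ limit for logarithmic confinement

### B.1 The Gram matrix

The gaps $s_{k+1}-s_k$ lie between two positive constants, so $A_{kl}\le Ce^{-c|k-l|}$. For a finite combination $m=\sum v_km_k$,
$$\sum_{k,l}A_{kl}v_k\bar v_l=\frac1{2\pi}\int\frac{\pi p}{\sinh\pi p}\,|\hat m(p)|^2dp.\tag{25}$$

We use Ingham's inequalities [27]. For separated frequencies $s_k$, the integral of $|\sum d_ke^{-ips_k}|^2$ over any interval of a sufficiently large fixed length is comparable to $\sum|d_k|^2$. For $\beta=4$ this gives $A\ge c$ at once.

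For $\beta=1$, Plancherel's theorem gives $\int|\hat m|^2\ge c\|v\|^2$. Also $ip\,\hat m(p)=\sum(v_k-v_{k-1})e^{-ips_k}$, so the region $|p|>P$ contributes at most $C\|v\|^2/P$ to this integral. Taking $P$ large, we again get $A\ge c$.

The same lower bound holds for the sections $A^{(M)}=(A_{kl})_{k,l\le M}$. Conjugation by the diagonal matrix $e^{\pm\varepsilon k}$ changes these matrices by $O(\varepsilon)$ in norm. Hence the entries of $A^{-1}$ and of $(A^{(M)})^{-1}$ are bounded by $Ce^{-c|k-l|}$, uniformly in $M$. Uniform positivity and strong convergence give $(A^{(M)})^{-1}\to A^{-1}$ entrywise.

### B.2 A basis at finite $N$

Let $N=M$ for $\beta=4$ and $N=2M-1$ for $\beta=1$. Write
$$e^{-V(x)}=w(x)\prod_{k\le M}(1+x^2/\mu_k^2)^{-1}.$$
We treat at the same time the truncated model, in which $w$ is replaced by $1$.

Partial fractions give a basis $\tilde\psi_k,\tilde\phi_k$, $k\le M$, of $\mathcal W$. For $\beta=4$ it is $\tilde\psi_k=w\psi_k$, $\tilde\phi_k=w\phi_k$. For $\beta=1$ it is
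$$\tilde\psi_k=\int_0^xw\psi_k',\quad\tilde\phi_k=-\int_x^\infty w\phi_k'\quad(k<M),\qquad\tilde\psi_M=\int_0^x\frac{\mu_Mw(y)\,dy}{y^2+\mu_M^2},\quad\tilde\phi_M=1.$$
The form $\Omega$ vanishes on pairs of equal parity. With $\tilde A_{kl}=\Omega(\tilde\psi_k,\tilde\phi_l)/(\kappa\pi)$, we get
$$\mathcal J_N(x,y)=\frac1{\kappa\pi}\sum_{k,l\le M}(\tilde A^{-1})_{lk}\,[\tilde\psi_k(x)\tilde\phi_l(y)-\tilde\phi_l(x)\tilde\psi_k(y)].\tag{26}$$

We claim that $\Delta=\tilde A-A^{(M)}$ satisfies
$$|\Delta_{kl}|\le Ce^{-c(2M-k-l)}.\tag{27}$$
It suffices to prove the bounds $Ce^{-c(M-k)}$ and $Ce^{-c(M-l)}$ separately. With $s=\ln|x|$,
$$|\psi_k|+|\dot\psi_k|+|\dot\phi_k|\le Ce^{-|s-s_k|},\qquad\phi_k\le C\min(1,e^{s_k-s}),\qquad1-w\le C\min(1,e^{s-s_M}).$$
So the product of $1-w$ with any of $|\psi_k|,|\dot\psi_k|,\phi_k,|\dot\phi_k|$ has $ds$-integral at most $Ce^{-c(M-k)}$.

Identity (18) holds for arbitrary $\mu_k$. It gives
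$$2\pi\Delta_{kl}=\int(w^2-1)(\psi_k'\phi_l-\psi_k\phi_l')\,dx\qquad(\beta=4),$$
$$\pi\Delta_{kl}=\int(w-1)(\psi_k'\tilde\phi_l-\psi_k\phi_l')\,dx\qquad(\beta=1,\ \ k,l<M).$$
Since $0\le\tilde\phi_l\le\phi_l$, these entries satisfy (27).

For $\beta=1$ the last row and column remain. For $k,l<M$,
$$\pi\tilde A_{kM}=\int(w-1)\psi_k'\,dx,\qquad0\le\pi\tilde A_{Ml}\le\int\frac{\mu_M\phi_l\,dx}{x^2+\mu_M^2},\qquad0\le\tilde A_{MM}\le1.$$
These entries obey the same bounds, and so do the corresponding entries of $A$. This proves (27).

### B.3 Inversion and passage to the limit

Put $R=(A^{(M)})^{-1}$, and suppose for the moment that
$$|\det\tilde A|\ge c\det A^{(M)}.\tag{28}$$
By (27), $R\Delta$ has bounded trace norm. The inequality $\|(1+X)^{-1}\|\le e^{\|X\|_1}/|\det(1+X)|$ then gives $\|\tilde A^{-1}\|\le C$. From the identity $\tilde A^{-1}=R-R\Delta R+R\Delta\tilde A^{-1}\Delta R$ we obtain
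$$|(\tilde A^{-1}-R)_{kl}|\le Ce^{-c(2M-k-l)}.\tag{29}$$

We verify (28) first for the truncated model. For $\beta=4$ we have $\tilde A=A^{(M)}$. For $\beta=1$ the last column of $\tilde A$ is $(0,\dots,0,1)$, so $\det\tilde A=\det A^{(M-1)}\ge\det A^{(M)}/A_{MM}$.

Thus (29) holds for the truncated model. By (26), its level density per unit $s$ is at most $C\sum_{k\le M}e^{-|s-s_k|}$.

The ratio of the values of $\det\tilde A$ for the full and truncated models is the ratio of their partition functions. It equals the average of $\prod_jw(x_j)^\kappa$ in the truncated model. By Jensen's inequality, its logarithm is at least
$$-C\sum_{k\le M<j}\int e^{-|s-s_k|}\ln\big(1+e^{2(s-s_j)}\big)ds\ \ge\ -C\sum_{k\le M<j}e^{-c(j-k)}\ \ge\ -C.$$
So (28) and (29) hold for the full model too.

On bounded sets of $x$ we have $|\tilde\psi_k|+|\tilde\psi_k'|\le C/\mu_k$ and $|\tilde\phi_l|+|\tilde\phi_l'|\le C$. For fixed indices these functions converge locally uniformly to $\psi_k$ and $\phi_l$, with their derivatives. By (29), replacing $\tilde A^{-1}$ by $R$ in (26) produces an error tending to zero. Dominated convergence now gives (14), together with the derivatives needed in (4). This proves Theorem 3(a).

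For part (b), shift the indices of $A$ by $n$ and extend it by the identity to $\ell^2(\mathbb Z)$. These matrices are uniformly positive and converge strongly to the Toeplitz matrix (13) with $s_k=k\gamma$. So their inverses converge entrywise, with uniform exponential decay.

On compact sets of $x\ne0$, the function $\psi_{n+k}(\mu_nx)$ and its $x$-derivative are $O(e^{-c|k|})$. The function $\phi_{n+l}(\mu_nx)$ and its $x$-derivative are bounded. We may therefore pass to the limit term by term in (14). Formula (15) follows from (25) by Poisson summation. ∎
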